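# Near-Optimal Rounding for Experimental Design: A Determinant Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen-Zhu, Li, Singh and Wang proved that experimental design in dimension $p$ has a polynomial-time $(1+\varepsilon)$-approximation once the budget is $k=\Omega(p/\varepsilon^2)$. Their theorem covers a large class of optimality criteria, and its proof goes through matrix regret minimization.

We give a short elementary proof, with better constants. Our algorithm inserts and deletes design points, guided by the determinant of the difference between the current covariance matrix and a fixed target. The analysis uses only the rank-one determinant formula, the identity $\operatorname{tr}(M^{-1}M)=p$, and Bernoulli's inequality.

# 1 Introduction

Fix design points $x_1,\dots,x_n\in\mathbb R^p$, an integer budget $k$, and an integer limit $b\ge1$ on how often one point may be used. For $s\in\mathbb R^n_{\ge0}$ write

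$$\Sigma(s)=\sum_{i=1}^n s_i\,x_ix_i^\top,\qquad |s|=\sum_{i=1}^n s_i .$$

Given a criterion $f$ on covariance matrices, the experimental design problem is

$$\min_{s\in\mathcal S_{k,b}}F(s),\qquad F(s):=f(\Sigma(s)),\qquad \mathcal S_{k,b}:=\{s\in\{0,1,\dots,b\}^n:|s|\le k\}.\tag{1.1}$$

Its continuous relaxation minimizes $F$ over $\mathcal C_{k,b}:=\{\pi\in[0,b]^n:|\pi|\le k\}$.

## 1.1 Motivations

In linear regression with independent noise of equal variance, running experiment $i$ exactly $s_i$ times gives a least-squares estimator with covariance proportional to $\Sigma(s)^{-1}$. The criterion measures the size of this inverse. Examples are $\operatorname{tr}(\Sigma^{-1})/p$, $(\det\Sigma)^{-1/p}$ and $\|\Sigma^{-1}\|_2$, known as A-, D- and E-optimality.

Allen-Zhu, Li, Singh and Wang [1] treat all of these, and many others, with one rounding theorem. That theorem also underlies later work on network design [7]. A simpler analysis is known when points may be repeated freely [6], but it does not cover $b=1$. Our aim is a direct proof for every $b$.

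## 1.2 Notations, Assumptions and Main Result

For symmetric matrices, $A\succeq B$ and $A\succ B$ mean that $A-B$ is positive semidefinite and positive definite, respectively. Ceilings of vectors and inequalities between vectors are coordinatewise.

The criterion $f$ is a non-negative function on positive definite matrices, and $F(s)=+\infty$ when $\Sigma(s)$ is singular. The proof also applies to criteria defined on all positive semidefinite matrices, such as the Bayesian ones. The assumptions are those of [1].

- **(A1) Monotonicity.** If $A\succeq B$, then $f(A)\le f(B)$.
- **(A2) Reciprocal sub-linearity.** If $0<t<1$, then $f(tA)\le t^{-1}f(A)$.
- **(A3) Approximability of the relaxation.** For each fixed $\delta\in(0,1)$, one can find in polynomial time a point $\pi\in\mathcal C_{k,b}$ with $F(\pi)\le(1+\delta)\min_{\mathcal C_{k,b}}F$.

**Theorem 1.1.** *Let $\varepsilon\in(0,1/3]$, $n\ge k\ge p/\varepsilon^2$ and $b\in\{1,\dots,k\}$. Assume that $f$ satisfies (A1)–(A3) and that (1.1) has a finite optimum. Then one can compute in polynomial time*

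$$\widehat s\in\mathcal S_{k,b}\qquad\text{with}\qquad F(\widehat s)\le(1+6\varepsilon)\min_{s\in\mathcal S_{k,b}}F(s).$$

This implies the main result of [1], Theorem 1.4 there, which assumes $k\ge5p/\varepsilon^2$ and obtains the ratio $1+8\varepsilon$. As in [1], the rounding is deterministic and never evaluates $f$.

## 1.3 Overview of Techniques

We keep the first step of [1]. By (A1) and (A2), it is enough to round a fractional design $\pi$ to an integral design $s$ with $\Sigma(s)\succeq\tau\Sigma(\pi)$, for some $\tau$ close to $1$.

We then fix $\tau=(1-\varepsilon)^2$ and work with the *slack matrix*

$$M(s)=\Sigma(s)-\tau\Sigma(\pi).$$

The design $s=\lceil\pi\rceil$ has positive definite slack but may be over budget. While it is over budget, some single insertion or deletion keeps the slack positive definite and increases

$$(1-\varepsilon)^{|s|}\det M(s).$$

The reason is that inserting or deleting $x_i$ multiplies the determinant by $1\pm a_i$, where $a_i=x_i^\top M(s)^{-1}x_i$, and these scores obey the exact identity

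$$\sum_i(s_i-\tau\pi_i)\,a_i=p.$$

If no insertion helps, the negative terms of this sum are small. The positive terms are then small too, so some point is cheap to delete.

The proof in [1] needs whitening, a closed form for mirror descent, a rank-two regret inequality, and an averaging lemma for ratios of quadratic forms. Its algorithm also solves for a normalizing constant at every step. None of these is needed here.

## 1.4 Related Work

Table 1 lists the closest rounding results.

| paper | fractional designs covered | deterministic? | factor $\tau$ | method |
|---|---|---|---|---|
| Allen-Zhu et al. [1] | all | yes | $1-3\varepsilon$ for $k\ge5p/\varepsilon^2$ | regret minimization |
| Lau–Zhou [7] | all | no | $1-O(\varepsilon)$ for $k=\Omega(p/\varepsilon^2)$ | regret minimization, martingales |
| Lau–Wang–Zhou [6] | $b=k$ only | yes | $(1-\sqrt{(p-1)/k})^2$ | interlacing polynomials |
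| Kozyrev–Osinsky [5] | $b=1$, uniform $\pi$ | yes | $(1-\sqrt{(p-1)/k})^2$ | moving trace barrier |
| **this paper** | **all** | **yes** | $(1-\sqrt{p/k})^2$ for $k>p$ | determinant of the slack |

*Table 1: Polynomial-time guarantees of the form $\Sigma(\widehat s)\succeq\tau\Sigma(\pi)$.*

Lau and Zhou [7] randomize the swaps of [1] in order to handle linear side constraints. They note that this also simplifies the analysis of the original algorithm. Their approach still rests on the regret inequality of [1]. Lau, Wang and Zhou [6] avoid regret minimization by studying roots of expected characteristic polynomials, and they leave open how to apply that method without repetitions.

Our ingredients have classical sources. Exchanging points to increase $\det\Sigma(s)$ is Fedorov's method [4], and separate insertions and deletions appear in Mitchell's DETMAX [10]. Deleting points from an oversized design is used by Avron and Boutsidis [2]. Madan, Singh, Tantipongpipat and Xie [9] and Lau and Zhou [8] analyze Fedorov's method for D-optimality by comparing a local optimum with the relaxation. Our Lemma 2.3 is an argument of the same kind, and these analyses are its closest relatives.

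Keeping a shifted covariance matrix positive definite is the lower-barrier idea of Batson, Spielman and Srivastava [3]. They use the potential $\operatorname{tr}(\Sigma-\ell I)^{-1}$ with a moving shift $\ell$. The local search for E-optimality in [8] uses a closely related potential.

The step that appears to be new is to run determinant exchange on the slack matrix, with a shift that never moves. An argument of D-optimality type then controls the whole matrix, and hence all criteria at once.

# 2 Rounding via Determinants

**Theorem 2.1 (rounding).** *Let $\varepsilon\in(0,1)$, $k\ge p/\varepsilon^2$ and $\pi\in\mathcal C_{k,b}$. A deterministic algorithm finds, in $\operatorname{poly}(n,k,p)$ arithmetic operations, a design*

$$\widehat s\in\mathcal S_{k,b}\qquad\text{with}\qquad\Sigma(\widehat s)\succeq(1-\varepsilon)^2\,\Sigma(\pi).$$

*Proof of Theorem 1.1 from Theorem 2.1.* Obtain $\pi$ from (A3) with $\delta=\varepsilon$, and round it. By (A1), (A2) and the inclusion $\mathcal S_{k,b}\subseteq\mathcal C_{k,b}$,

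$$F(\widehat s)\le\frac{F(\pi)}{(1-\varepsilon)^2}\le\frac{1+\varepsilon}{(1-\varepsilon)^2}\min_{\mathcal S_{k,b}}F\le(1+6\varepsilon)\min_{\mathcal S_{k,b}}F .$$

The last step uses $(1+6\varepsilon)(1-\varepsilon)^2-(1+\varepsilon)=\varepsilon(1-3\varepsilon)(3-2\varepsilon)\ge0$. ∎

In proving Theorem 2.1 we may assume $\Sigma(\pi)\succ0$. If $\Sigma(\pi)=0$, return $\widehat s=0$. Otherwise, discard the points with $\pi_i=0$ and express the others in a basis of their span. This does not increase $p$, and the conclusion transfers back to the original coordinates.

## 2.1 The Slack Matrix

Set

$$\tau=(1-\varepsilon)^2,\qquad\beta=\frac{\varepsilon}{1-\varepsilon},\qquad\theta=\frac{k}{k+1},\qquad M(s)=\sum_{i=1}^n(s_i-\tau\pi_i)\,x_ix_i^\top .$$

When $M(s)\succ0$, the *score* of point $i$ is $a_i=x_i^\top M(s)^{-1}x_i\ge0$. The following standard fact describes the effect of changing one point.

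**Fact 2.2.** *Let $M\succ0$ and $a=x^\top M^{-1}x$. Then $\det(M\pm xx^\top)=(1\pm a)\det M$. If $a<1$, then $M-xx^\top\succ0$.*

*Proof.* With $y=M^{-1/2}x$ we have $M\pm xx^\top=M^{1/2}(I\pm yy^\top)M^{1/2}$. The middle factor has eigenvalues $1\pm a,1,\dots,1$. ∎

## 2.2 The Insertion–Deletion Algorithm

The next lemma says that an over-budget design with no good insertion has a cheap deletion. It is proved in Section 2.3.

**Lemma 2.3 (averaging lemma).** *Let $s\in\mathbb Z^n_{\ge0}$ satisfy $|s|\ge k+1$ and $M(s)\succ0$. Suppose that $a_j\le\beta$ whenever $s_j<\pi_j$. Then some $i$ with $s_i\ge1$ has $a_i\le\theta\varepsilon$.*

> **Algorithm 1.**
>
> 1. Set $s\leftarrow\lceil\pi\rceil$.
> 2. While $|s|>k$, compute the scores and make one move:
>    - *Insertion.* If some $j$ has $s_j<\pi_j$ and $a_j>\beta$, increase one such $s_j$ by $1$.
>    - *Deletion.* Otherwise, choose $i$ of least score among those with $s_i\ge1$, and decrease $s_i$ by $1$.
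> 3. Return $\widehat s=s$.

*Proof of Theorem 2.1.* We first check that the algorithm maintains

$$0\le s\le\lceil\pi\rceil\qquad\text{and}\qquad M(s)\succ0.\tag{2.1}$$

The first condition holds because an integer $s_j$ is increased only when $s_j<\pi_j$, and decreased only when positive. The second holds initially, since $M(\lceil\pi\rceil)\succeq(1-\tau)\Sigma(\pi)\succ0$. Now apply Fact 2.2 to each move.

- An insertion preserves $M(s)\succ0$. It multiplies $\det M(s)$ by
$$1+a_j>1+\beta=(1-\varepsilon)^{-1}.$$
- A deletion has $a_i\le\theta\varepsilon<1$ by Lemma 2.3, so it also preserves $M(s)\succ0$. By Bernoulli's inequality, it multiplies $\det M(s)$ by
$$1-a_i\ge1-\theta\varepsilon\ge(1-\varepsilon)^{\theta}.$$

Next we count moves. Suppose that at the end of some iteration there have been $N_+$ insertions and $N_-$ deletions. By (2.1), $0\prec M(s)\preceq M(\lceil\pi\rceil)$. Therefore

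$$1\ \ge\ \frac{\det M(s)}{\det M(\lceil\pi\rceil)}\ \ge\ (1-\varepsilon)^{\theta N_--N_+},$$

which gives $N_+\le\theta N_-$. The size $|s|$ started below $k+n$ and is still at least $k$, so $N_--N_+\le n$. Together these give $(1-\theta)N_-\le n$, and hence

$$N_++N_-\le\frac{1+\theta}{1-\theta}\,n=(2k+1)\,n.\tag{2.2}$$

So the algorithm stops within $(2k+1)n$ iterations, each of which inverts one $p\times p$ matrix and evaluates $n$ quadratic forms. On exit $|\widehat s|\le k$. By (2.1), we also have $0\le\widehat s_i\le\lceil\pi_i\rceil\le b$ for all $i$, and $\Sigma(\widehat s)\succ\tau\Sigma(\pi)$. ∎

**Time complexity.** For rational $x_i$, $\pi$ and $\varepsilon$, the algorithm runs in exact rational arithmetic. Every $M(s)$ is given by its defining sum with integers $0\le s_i\le k$. Its entries, and those of its inverse, therefore have polynomial bit length. Since $k\le n$ in Theorem 1.1, the rounding takes polynomial time in the bit model as well.

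## 2.3 Averaging Lemma: Proof of Lemma 2.3

Every index $i$ satisfies

$$(s_i-\tau\pi_i)\,a_i\ \ge\ s_i\min\{a_i,\beta\}-\beta\tau\pi_i.\tag{2.3}$$

If $a_i\le\beta$, this is immediate. If $a_i>\beta$, the hypothesis gives $s_i\ge\pi_i\ge\tau\pi_i$. The left side is then at least $(s_i-\tau\pi_i)\beta$, which equals the right side.

The left sides of (2.3) sum to $\operatorname{tr}\big(M(s)^{-1}M(s)\big)=p$. Since $|\pi|\le k$ and $p\le\varepsilon^2k$,

$$\sum_{i=1}^n s_i\min\{a_i,\beta\}\ \le\ p+\beta\tau k\ \le\ \varepsilon^2k+\varepsilon(1-\varepsilon)k\ =\ \varepsilon k.\tag{2.4}$$

As $|s|\ge k+1$, some $i$ with $s_i\ge1$ has $\min\{a_i,\beta\}\le\varepsilon k/(k+1)=\theta\varepsilon$. Because $\theta\varepsilon<\beta$, this means $a_i\le\theta\varepsilon$. ∎

This completes the proofs of Theorems 2.1 and 1.1.

# 3 Concluding Remarks and Open Questions

**Faster rounding.** Theorem 1.4 of [1] asserts only polynomial time, but a finer comparison is easy. Under its hypothesis $k\ge5p/\varepsilon^2$, the bound in (2.4) improves to $(1-4\varepsilon/5)\,\varepsilon k$. The proof then works with $\theta=1-4\varepsilon/5$, and (2.2) gives $O(n/\varepsilon)$ iterations. After $O(np^2)$ initial work, the Sherman–Morrison formula updates the inverse and all scores in $O(np)$ operations per iteration. The total is $O(n^2p/\varepsilon)$.

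The bound derived in [1, Section 2.3] is $\widetilde O(nkp^2/\varepsilon)$. Ours is no larger when $n\le kp$, and theirs is better for much larger pools. Is there an equally simple variant of Algorithm 1 whose number of iterations is $O(k/\varepsilon)$?

**The best constant.** Taking $\varepsilon=\sqrt{p/k}$ in Theorem 2.1 gives the factor $(1-\sqrt{p/k})^2$ for every $k>p$ and every $b$. This is the factor of [6] with $p$ in place of $p-1$, and it no longer requires repetitions. The order $p/\varepsilon^2$ of the budget cannot be improved for this relaxation, by the integrality gap for E-optimality of Nikolov, Singh and Tantipongpipat [11]. We do not know whether the constant $2$ in the leading loss $2\sqrt{p/k}$ is optimal.
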